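# Minimally nonideal circulant clutters with an arbitrary first row

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the translates of a subset of a finite abelian group form a minimally nonideal clutter. Cornuéjols and Novick settled the case of an interval in a cyclic group. We show that, up to isomorphism, passing to arbitrary subsets and arbitrary finite abelian groups adds exactly one example, the Fano plane. Hence, apart from the odd cycles, there are exactly eleven minimally nonideal circulant matrices. Along the way we prove, without any symmetry assumption, that the parameter $d$ in Lehman's equation $AB^T=J+dI$ is at most 2 for every minimally nonideal clutter whose edges all have the same size. This bound is sharp.

*Keywords:* circulant clutter, set covering polyhedron, minimally nonideal matrix, Lehman matrix, factorization of abelian groups.

## 1 Background and results

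Let $\mathscr C$ be a clutter on $n$ elements, with edge-element incidence matrix $M(\mathscr C)$ and set covering polyhedron

$$P(\mathscr C)=\{x\in\mathbb R^n : M(\mathscr C)x\ge \mathbf 1,\ x\ge \mathbf 0\}.$$

The clutter is *ideal* if $P(\mathscr C)$ has only integral vertices. It is *minimally nonideal* (mni) if it is not ideal but all its proper minors are. For a finite abelian group $G$ and a nonempty $S\subset G$, let $\mathscr C(G,S)$ be the clutter on $G$ whose edges are the translates of $S$. For $G=\mathbb Z_n$ these are the clutters of circulant 0-1 matrices, and $S=\{0,\dots,k-1\}$ gives the familiar $\mathscr C_n^k$.

No general classification of mni clutters is known, but Cornuéjols and Novick obtained one for intervals:

**Theorem 1.1 ([6])** *For $2\le k\le n-1$, the clutter $\mathscr C_n^k$ is mni if and only if $k=2$ and $n$ is odd, or it is one of*
$$\mathscr C_5^3,\ \mathscr C_8^3,\ \mathscr C_{11}^3,\ \mathscr C_{14}^3,\ \mathscr C_{17}^3,\ \mathscr C_7^4,\ \mathscr C_{11}^4,\ \mathscr C_9^5,\ \mathscr C_{11}^6,\ \mathscr C_{13}^7 .$$

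Aguilera [1] described the vertices of $P(\mathscr C_n^k)$ by arithmetic relations, from which this list can be recovered. Both works depend on the ones in each row being consecutive. For other sets $S$, the starting point is Lehman's theorem. We need it only for *uniform* clutters, those whose edges all have the same size.

**Theorem 1.2 (Lehman [11], Bridges and Ryser [2]; see also [4])** *Let $\mathscr C$ be an mni clutter on $n$ elements with all edges of size $k$. Then $k\ge2$, the only fractional vertex of $P(\mathscr C)$ is $\frac1k\mathbf 1$, and $A=M(\mathscr C)$ is square. Moreover, there are a square 0-1 matrix $B$ and integers $s\ge2$ and $d\ge1$ such that*
$$AB^T=B^TA=J+dI,\qquad n=ks-d, \tag{1}$$
*where $J$ is the all-ones matrix. All row and column sums equal $k$ in $A$ and $s$ in $B$.*

Solutions of (1) are called Lehman matrices. They were studied by Cornuéjols, Guenin and Tunçel [5], and small ones were enumerated in [12,13]. For $\mathscr C(G,S)$, equation (1) is a factorization of $G$ in which one element is represented $d+1$ times. Sakuma and Shinohara [15] and Kreher, Li and Stinson [10] studied these factorizations, and mixed radix constructions give many that do not come from intervals. To our knowledge they have not been classified. For $d=1$ this is the covering analogue of Grinstead's conjecture on circular partitionable graphs [7].

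Our main result finds all the mni examples without such a classification:

**Theorem 1.3** *Let $G$ be an abelian group of order $n$, and let $S\subset G$ have $k\ge1$ elements. Then $\mathscr C(G,S)$ is mni if and only if one of the following holds:*

*(i) $G$ is cyclic, $S$ is an arithmetic progression whose difference generates $G$, $k\ge2$, and there is an integer $s\ge2$ with*
$$n=ks-1\qquad\text{and}\qquad (k-2)(s-1)\le5;$$

*(ii) $n=7$ and $S$ is a translate of $\{a,2a,4a\}$ for some $a\ne0$, so that $\mathscr C(G,S)$ is the Fano plane.*

The relations in (i) describe exactly the list in theorem 1.1. The result can also be stated without coordinates:

**Corollary 1.4** *If an abelian group of automorphisms acts transitively on the edges of an mni clutter, then the clutter is isomorphic to the Fano plane or to one of the clutters in theorem 1.1.*

One step of the proof needs no symmetry:

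**Theorem 1.5** *Every uniform mni clutter has $d\le2$.*

The Fano plane has $d=2$, so the bound is sharp. A projective plane of order $q$ has $d=q$, so theorem 1.5 contains Novick's result [14] that no other nondegenerate projective plane is mni.

All these statements concern uniform clutters. We do not classify the mni clutters obtained by adding larger edges to a Lehman matrix, nor the uniform mni clutters without symmetry.

Section 2 gives two ways of producing fractional vertices, and section 3 proves theorem 1.5. Section 4 treats $d=2$ in a group, adapting Hall's multiplier argument for difference sets [8]. Sections 5 to 7 treat $d=1$. There we show that some edge lies in the union of two others, that this forces $S$ to be a disjoint union of equal progressions, and that such a union must be a single progression.

## 2 Fractional vertices of uniform clutters

From now on $\mathscr C$ is a uniform mni clutter, and $A,B,k,s,d$ are as in theorem 1.2. We identify sets with their incidence vectors and write $|x|$ for the sum of the coordinates of $x$. The rows of $A$ and $B$ are the sets $A_p$ and $B_p$. For an element $j$, let

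$$D_j=\{p: j\in A_p\},\qquad C_j=\{p:j\in B_p\},\qquad K_j=D_j\cap C_j .$$

Equation (1) says that
$$|A_p\cap B_q|=1\ \ (p\ne q),\qquad |D_j\cap C_l|=1\ \ (j\ne l),\qquad |A_p\cap B_p|=|K_j|=d+1 .$$
In particular $k,s\ge d+1$. We also get the following two facts, which we use freely:

- distinct $p,q\in D_j$ satisfy $B_p\cap B_q\subset\{j\}$;
- distinct $p,q\in K_j$ satisfy $A_p\cap A_q=\{j\}$.

We say that a row index $p$ *covers* the elements of $B_p$. A set $X$ of indices is a *$B$-cover* if its members cover all elements. An element is *private* to $p\in X$ if $p$ is the only member of $X$ covering it. For example, $D_j$ covers $j$ exactly $d+1$ times and every other element once.

**Lemma 2.1** *Let $X$ be an inclusionwise minimal $B$-cover that is not one of the sets $D_j$. Then $|X|=k+e$ for a positive divisor $e$ of $d$. Exactly $s+d/e$ elements are covered $e+1$ times, and the others are covered once.*

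**Proof.** Let $e=|X|-k$ and $u=\sum_{p\in X}B_p-\mathbf 1\ge\mathbf 0$. By (1),
$$Au=e\mathbf 1+dX,\qquad |u|=es+d.$$
Each $p\in X$ has a private element $w_p$. Since $s\ge2$, some index lies outside $X$, and hence $e\ge0$. If $e=0$, choose $j$ with $u_j>0$. Then $D_j\subset X$, so $X=D_j$. Therefore $e\ge1$.

The point $x=u/e$ lies in $P(\mathscr C)$, is tight on all rows outside $X$, and vanishes at every $w_p$. To see that it is a vertex, let $z$ vanish at every $w_p$, and suppose that $\lambda=Az$ is supported on $X$. Evaluating $B^T\lambda=|z|\mathbf 1+dz$ at $w_p$ gives $\lambda_p=|z|$ for $p\in X$. Thus $k|z|=|\lambda|=(k+e)|z|$, and so $|z|=0$, $\lambda=0$ and $z=0$.

Since $x$ has a zero coordinate, theorem 1.2 makes it integral, and hence a 0-1 vector. Its sum is $s+d/e$. ∎

In particular, **if $d=1$, then every minimal $B$-cover has at most $k+1$ members.**

Three edges form a *triangle* if each two of them share an element outside the third. We choose such an element for each pair and call the three elements *corners*. The first assertion below is the usual test for a minor $\mathscr C_3^2$.

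**Lemma 2.2** *Suppose $k\ge3$. The union of a triangle contains a fourth edge, which has at most one of the corners. If $\mathscr C$ has a triangle, then $d\le2$.*

**Proof.** Let $x$ be $1/2$ on the corners, $0$ on the rest of the union, and $1$ elsewhere. If there is no such fourth edge, then $x\in P(\mathscr C)$. Consider the face on which the three edges are tight and the zero coordinates of $x$ vanish. It is nonempty, and all its points equal $1/2$ on the corners. Any vertex of this face contradicts theorem 1.2.

If $A_h$ is the fourth edge, then $B_h$ meets it $d+1$ times and meets each edge of the triangle once. So $d+1\le3$. ∎

**Lemma 2.3** *Suppose $d=1$ and $k,s\ge3$. If $\mathscr C$ has a triangle, then some edge is contained in the union of two other edges.*

**Proof.** Suppose not. Take a triangle $A_1,A_2,A_3$ with smallest union, and let $A_4$ be given by lemma 2.2. Write $[1],[12],\dots$ for the sets of elements lying in exactly the indicated edges among these four.

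We have $[4]=\emptyset$. As $A_4$ misses two corners, we may assume that $[13]$ and $[23]$ are nonempty. As $A_4$ is not contained in the union of two other edges, $[14]$, $[24]$ and $[34]$ are nonempty.

Hence $A_2,A_3,A_4$ and $A_1,A_3,A_4$ are triangles, and minimality gives $[1]=[2]=\emptyset$. Since $A_1\not\subset A_3\cup A_4$, we get $[12]\neq\emptyset$. Then $A_1,A_2,A_4$ is a triangle, and $[3]=\emptyset$. So no element lies in exactly one of the four edges.

Suppose that $w$ lies in exactly three of them, and let $p\in C_w$. The set $B_p$ meets the remaining edge in an element that also belongs to one of those three. It therefore meets that edge twice, so $p\in D_w$. Thus $C_w=K_w$, contrary to $s\ge3$.

Every element now lies in an even number of the four edges. This contradicts $\sum_{i=1}^4|B_1\cap A_i|=5$. ∎

## 3 The bound on $d$

**Lemma 3.1** *Suppose $d\ge2$ and $j\neq l$. Let $p\in D_j\setminus D_l$, and let $Q\subset D_l\setminus D_j$ have one or two members. If $B_p\cap B_q\subset\{j,l\}$ for all $q\in Q$, then $(D_j\cup D_l)\setminus(\{p\}\cup Q)$ contains a $B$-cover of size $k+1$ that covers no element more than twice.*

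**Proof.** An element other than $j,l$ is covered by one member of $D_j$ and one of $D_l$, and these are not both removed. The sets $K_j$ and $K_l$ have at least three members, so $j$ and $l$ also remain covered.

Let $X$ be a minimal $B$-cover among the remaining indices. It is neither $D_j$ nor $D_l$. Only $j$ and $l$ can be covered more than twice, so $X$ is no other $D_v$ either. Since $s+d/e>2$, lemma 2.1 now gives $e=1$. ∎

**Proof of theorem 1.5.** Suppose $d\ge3$. Then $k,s\ge4$, and there are no triangles by lemma 2.2.

*Case 1: $k=d+1$.* Here $D_j=K_j$ for all $j$. A $B$-cover as in lemma 3.1 would have at most two members in each of $D_j$ and $D_l$, whereas $k+1\ge5$. Hence
$$B_p\cap B_q\not\subset\{j,l\}\qquad\text{for all } p\in D_j\setminus D_l,\ q\in D_l\setminus D_j. \tag{2}$$

Fix an element $o$, distinct $p,q,h\in D_o$, and elements $j\in A_p\setminus\{o\}$ and $l\in A_q\setminus\{o\}$. A common member of $D_j$ and $D_l$ would give a triangle with $A_p$ and $A_q$, so $D_j\cap D_l=\emptyset$. The set $X=(D_j\cup D_l\cup\{h\})\setminus\{p,q\}$ is a $B$-cover of size $2k-1$, in which $o$ is private to $h$.

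For $i\in D_j\setminus\{p\}$, relation (2) gives an element $w\in B_i\cap B_q$ other than $j,l$. We have $w\ne o$, since $p$ is the only member of $D_j$ covering $o$. Hence $w\notin B_h$, and $w$ is private to $i$. The same argument applies to $D_l\setminus\{q\}$.

So $X$ is minimal, with $e=k-1\ge3$. But only $j$ and $l$ can be covered more than three times, contrary to lemma 2.1.

*Case 2: $k>d+1$.* Fix an index $p$ and elements $j\in A_p\cap B_p$ and $l\in A_p\setminus B_p$. The set $K'=K_j\setminus\{p\}$ has $d$ members and is disjoint from $D_l$. For $\gamma\in K'$, let
$$N(\gamma)=\{q\in D_l: B_q\cap B_\gamma\not\subset\{j,l\}\}.$$
This is a nonempty subset of $D_l\setminus D_j$.

For distinct $\gamma,\gamma_1,\gamma_2\in K'$, the set $N(\gamma)$ contains $N(\gamma_1)$ or $N(\gamma_2)$. Otherwise choose $q_i\in N(\gamma_i)\setminus N(\gamma)$, and apply lemma 3.1 to $\gamma$ and $Q=\{q_1,q_2\}$. The resulting $B$-cover must contain $p$, $\gamma_1$ and $\gamma_2$, so it covers $j$ three times, a contradiction.

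Let $N_0$ be a smallest of the sets $N(\gamma)$. By the last paragraph, all but at most one of these sets equal $N_0$. As $d\ge3$, the same paragraph shows that all of them contain $N_0$.

Let $q\in N_0$. Since $p,q\in D_l$ and $l\notin B_p$, we have $B_p\cap B_q=\emptyset$. In particular $j\notin B_q$, so the $d$ sets $B_\gamma\cap B_q$ with $\gamma\in K'$ are nonempty and pairwise disjoint.

For any $m\in A_q\setminus A_p$, apply lemma 3.1 to $D_j$ and $D_m$, removing $p$ and $q$. The resulting $B$-cover contains every $\gamma\in K'$ with $B_\gamma\cap B_q\neq\{m\}$, so there are at most two such $\gamma$. It follows that $d=3$ and that one of the three sets $B_\gamma\cap B_q$ is $\{m\}$.

Now $A_q\setminus A_p$ contains at least three of the four elements of $A_q\cap B_q$. Therefore:

> for each $q\in N_0$, the three sets $B_\gamma\cap B_q$ are singletons, and their union is $A_q\setminus A_p$.

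The sets $A_q\setminus A_p$ with $q\in N_0$ are pairwise disjoint, because they are contained in the sets $B_q\setminus\{l\}$. At least two $\gamma$ have $N(\gamma)=N_0$, and one of them has $l\notin B_\gamma$. The $s-1$ elements of $B_\gamma\setminus\{j\}$ are then covered by distinct members of $N_0$, so $|N_0|\ge s-1$.

Let $h\in C_j\setminus\{p\}$. Since $B_h\cap A_p=\{j\}$ and $j\notin A_q$, the set $B_h$ meets $A_q\setminus A_p$ for every $q\in N_0$. Together with $j$, this accounts for all $s$ elements of $B_h$. Hence $B_h\subset\bigcup_{\gamma\in K'}B_\gamma$. As $A_h$ contains four elements of $B_h$, it meets some $B_\gamma$ twice, and so $h\in K'$. We have shown that $C_j=K_j$.

Finally, take $q\in N_0$, $m\in A_q\setminus A_p$ and $h\in D_m\cap C_j$. Then $h\in K'$, so $A_h\cap A_p=\{j\}$. The edges $A_p,A_q,A_h$ form a triangle with corners $l,j,m$, a contradiction. ∎

## 4 Translates, and the case $d=2$

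For the rest of the paper, $\mathscr C=\mathscr C(G,S)$ is mni, and $X_h$ denotes the translate $X+h$. By theorem 1.2 the $n$ translates of $S$ are distinct, so we may take $A_p=S_p$. The matrix $B^T=A^{-1}(J+dI)$ commutes with translations, and hence $B_p=T_p$ for a set $T$ of size $s$.

Put $R=-S$. Then $D_j=R_j$ and $C_j=j-T$. Write $*$ for convolution and $\delta_j$ for the incidence vector of $\{j\}$. The value $(T*X)(j)$ is the number of times $X$ covers $j$, and (1) becomes
$$R*T=\mathbf 1+d\,\delta_0. \tag{3}$$
Consequently every function $\eta$ on $G$ satisfies
$$d\,\eta=R*(T*\eta)-|\eta|\mathbf 1. \tag{4}$$
Convolution with $T$ is therefore injective, and so is convolution with $R$.

We may translate $R$ and $T$ by opposite amounts, or apply an automorphism of $G$ to both. Also, negation maps $\mathscr C(G,S)$ onto $\mathscr C(G,R)$, so lemmas 2.2 and 2.3 apply to the translates of $R$.

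Let $K=K_0=R\cap(-T)$. By (3),
$$x+t=y+t'\ \text{ with } x\ne y\text{ in }R\text{ and }t,t'\in T\quad\Longrightarrow\quad t=-x,\ \ t'=-y,\ \ x,y\in K. \tag{5}$$
Thus, for distinct $a,b\in K$, the element $a-b$ has only one representation as a difference of members of $R$, and only one as a difference of members of $T$. In particular,
$$R_a\cap R_b=\{a+b\}. \tag{6}$$

**Proposition 4.1** *If $d=2$, then theorem 1.3(ii) holds.*

**Proof.** Let $X$ be one of $R,T$, let $Y$ be the other, and put $X^{(2)}=\sum_{x\in X}\delta_{2x}$. Suppose $|X|$ is odd. Since $X^{(2)}\equiv X*X\pmod 2$, equation (3) shows that all values of $X^{(2)}*Y$ are odd. They sum to $n+2$, so $X^{(2)}*Y=\mathbf 1+2\delta_h$ for some $h$. Hence $X^{(2)}=X_h$.

If $n$ is even, take a nontrivial character $\chi:G\to\{\pm1\}$ and extend it linearly. Then $\chi(R)\chi(T)=2$, so one of the factors $X$ has $\chi(X)=\pm1$, and therefore odd size. This gives $|X|=\chi(X^{(2)})=\pm1$, which is false. So $n$ is odd, and then $k$ is odd.

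After a translation we have $R^{(2)}=R$. Doubling is an automorphism of $G$, so by (3) and injectivity it also preserves $T$. It therefore permutes the three members of $K$, and its only fixed point is $0$. The possibility $K=\{0,a,2a\}$ is excluded by (5), because $a-0=2a-a$. Hence $K=\{a,2a,4a\}$, where $H=\langle a\rangle$ has order 7.

Every nonzero member of $H$ is a difference of members of $K$. By (5), each of $R$ and $T$ has three members in $H$ and at most one in any other coset. Summing over cosets gives functions $\bar R,\bar T$ on $G/H$ with
$$\bar R=\Sigma+2\delta_0,\qquad \bar R*\bar T=7\cdot\mathbf 1+2\delta_0, \tag{7}$$
where $\Sigma$ is the set of cosets meeting $R$.

By (6), the sets $R_a,R_{2a},R_{4a}$ form a triangle. Lemma 2.2 gives $h\notin K$ with $R_h\subset R+K$. Thus $\Sigma$ is invariant under the image $\bar h$ of $h$. Convolving the second equation of (7) with $\delta_0-\delta_{\bar h}$ yields
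$$\bar T*(\delta_0-\delta_{\bar h})=\delta_0-\delta_{\bar h}.$$
If $\bar h\ne0$, evaluation at $0$ gives $3-\bar T(-\bar h)=1$, which is impossible. So $h\in H$.

If $x\in R\setminus K$, write $x+h=y+c$ with $y\in R$ and $c\in K$. Then $y$ lies in the coset of $x$, so $y=x$ and $h=c$, a contradiction. Thus $R=K$. Now (7) reads $3\bar T=7\cdot\mathbf 1+2\delta_0$, which forces $G=H$. ∎

## 5 Unions of equal progressions

In sections 5 and 6, and in section 7 up to the final proofs, we assume $d=1$. Call $R$ *striped* if it is a disjoint union of translates of one arithmetic progression with at least two terms.

**Lemma 5.1** *Let $\ell\ge2$ and $\Pi=\delta_0+\delta_h+\dots+\delta_{(\ell-1)h}$. If an integer-valued function $Z$ satisfies $Z*\Pi=\mathbf 1+\delta_0$, then $h$ generates $G$, the number $\nu=(n+1)/\ell$ is an integer, and $Z=\{0,\ell h,\dots,(\nu-1)\ell h\}$.*

**Proof.** Let $H=\langle h\rangle$. Summing over $H$ shows that $\ell$ divides $|H|+1$. Summing over another coset would show that $\ell$ divides $|H|$, so $G=H$. The stated progression $Z'$ satisfies the same equation. Convolving $(Z-Z')*\Pi=0$ with $Z'$ and using $|Z|=|Z'|$ gives $Z=Z'$. ∎

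We need a classical description of the factorizations of an integer interval.

**Theorem 5.2 (Krasner and Ranulac [9], de Bruijn [3])** *Let $R,T$ be sets of nonnegative integers such that addition is a bijection from $R\times T$ onto $\{0,\dots,n\}$. Then there is a factorization $n+1=m_1\cdots m_t$, with all $m_i\ge2$, that has the following property. Write the numbers $0,\dots,n$ as $\sum_i c_i\,m_1\cdots m_{i-1}$, with digits $0\le c_i<m_i$. One of the two sets consists of the numbers whose digits in even positions vanish, and the other of those whose digits in odd positions vanish.*

The Lehman matrices arising from these mixed radix factorizations were studied in [15,10]. We give a direct proof of the fact about them that we need, without claiming novelty for this step.

**Proposition 5.3** *If $s=2$ or $R$ is striped, then $R$ is an arithmetic progression whose difference generates $G$.*

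**Proof.** If $s=2$, translate so that $T=\{0,h\}$ and apply lemma 5.1 to $Z=R$. The difference $2h$ generates $G$ because $n$ is odd.

Now let $R=R'*\Pi$, and apply lemma 5.1 to $Z=R'*T$. As $\ell$ divides $n+1$, we may identify $G$ with $\mathbb Z_n$ so that $\ell h=1$ and $h=\nu$. Then $R'*T=\{0,\dots,\nu-1\}$.

Translate so that $R'$ and $T$ both contain $0$. They then lie in $\{0,\dots,\nu-1\}$. Since $2\nu-2<n$, the factorization holds in the integers. Hence $R=R'+\{0,\nu,\dots,(\ell-1)\nu\}$ and $T$ satisfy the hypothesis of theorem 5.2.

Multiplication by $m_t$ is an automorphism of $\mathbb Z_n$ that moves the highest digit to the lowest position. Adjacent digits belonging to the same set can be merged. We may therefore assume that $t$ is even, that $T$ uses the odd positions, and that $R$ uses the even ones. If $t=2$, then $R$ is a progression whose difference $m_1$ generates $\mathbb Z_n$.

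Suppose $t\ge4$. Put $m=m_1$, $\mu=m_1m_2$ and $b=\max R$, so that $b>\mu\ge2m$. We show that
$$X=(R\setminus\{0,b\})\cup\{1,\,-1,\,b+1,\,b-1\}$$
is a minimal $B$-cover with $k+2$ members, contrary to lemma 2.1. It is a $B$-cover because $T\subset T_1\cup T_{-1}$.

For $0\le x\le n$, call $\rho\in R$ the *owner* of $x$ if $x\in T+\rho$ in the integers. An element $x$ with $2\le x\le n-2$ is covered by exactly the following members of $X$:

- its owner, unless that owner is $0$ or $b$;
- $\rho+1$, if $\rho\in\{0,b\}$ owns $x-1$;
- $\rho-1$, if $\rho\in\{0,b\}$ owns $x+1$.

The numbers $\mu,\dots,\mu+m-1$ have owner $0$, while $\mu-1$ has owner $\mu-m$ and $\mu+m$ has owner $m$. So $\mu$ is private to $-1$, and $\mu+m-1$ is private to $1$. The reflection $x\mapsto n-x$ maps $T+\rho$ onto $T+(b-\rho)$, and gives private elements for $b\pm1$.

Let $\rho\in R\setminus\{0,b\}$. Both $\rho$ and $\rho+1$ have owner $\rho$. The owner of $\rho-1$ is less than $b$. If the second digit of $\rho$ is nonzero, that owner is $\rho-m$; otherwise its second digit is $m_2-1\neq0$. Thus the element $\rho$ is private to the member $\rho$ unless $\rho=m$. By reflection, $\rho$ also has a private element unless $\rho=b-m$. Since $b\ne2m$, all $k+2$ listed members have private elements, and in particular they are distinct. ∎

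## 6 Splits

We now assume $k,s\ge3$ and write $K=\{a,b\}$. A *split* is a pair $(u,v)$ of nonzero members of $G$ with $R\subset R_u\cup R_v$. Its *size* is $|R\setminus R_u|+|R\setminus R_v|$.

**Lemma 6.1** *A split exists.*

**Proof.** By lemma 2.3, we may assume that no three translates of $R$ form a triangle. Then, for distinct $x,y,z\in R$,
$$x+y\in R_z\quad\text{or}\quad x+z\in R_y\quad\text{or}\quad y+z\in R_x. \tag{8}$$
Write $x'=a+b-x$ and $W=R_a\cup R_b$. Applying (8) to $a,b,x$ and using (6), we see that $x\mapsto x'$ preserves $R$.

We claim that $x+y\in W$ for all distinct $x,y\in R$. This is clear if $x$ or $y$ is in $K$, or if $y=x'$. Otherwise apply (8) to $x,y',z$ with $z\in K$. The second alternative says that $x+y\in R_{z'}$. The third, after reflection, says that $x+y\in R_z$. So if $x+y\notin W$, then $x+y'\in R_a\cap R_b$, and (6) gives $x=y$. This proves the claim.

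If $2c\in W$ for some $c\in R\setminus K$, then $R_c\subset R_a\cup R_b$ and we are done. Assume there is no such $c$. Then $c'\ne c$ throughout $R$, so $k$ is even. If $k=4$, then $R=\{a,c\}+\{0,h\}$ with $c\in R\setminus K$ and $h=c'-a$, and $(h,-h)$ is a split.

If $k\ge6$, choose $c,y\in R\setminus K$ with $y\notin\{c,c'\}$, and choose $z\in K$ with $c+y\in R_z$. Suppose $c+y'\in R_{z'}$. Then $c+y-z$ and $c+y'-z'$ are members of $R$ with sum $2c$. They are distinct, since $y-y'\ne z-z'$ by (5). The claim then gives $2c\in W$, a contradiction.

Hence $c+y'\notin R_{z'}$, and symmetrically $y+c'\notin R_{z'}$. By the claim, $y+c'\in R_z$. But then $c+y'-z'=(y+c'-z)'$ lies in $R$, again a contradiction. ∎

For $g\neq0$, each coset of $\langle g\rangle$ is a directed cycle with arcs $x\to x+g$. A coset meeting both $R$ and its complement breaks into maximal paths inside $R$, the *$g$-runs*, and maximal paths outside $R$, the *$g$-gaps*. The length of such a path is its number of points. The number of $g$-runs is $r(g)=|R\setminus R_g|\ge1$.

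The next lemma is proved by a Euclidean algorithm on splits.

**Lemma 6.2** *Let $(u,v)$ be a split. Then $R_u\cap R_v\subset R$. Moreover, there are $g\in G$ and positive integers $m,m'$ such that $u=mg$, $v=-m'g$, and all $g$-runs and $g$-gaps have length at least $m+m'$.*

**Proof.** Suppose $p\in(R_u\cap R_v)\setminus R$. As $s\ge3$, there is $j\in B_p\setminus\{u,v\}$. The set $C_j$ contains $p$ and a point of $R$, so it meets $R_u$ or $R_v$ twice. This is impossible, and the first assertion follows. Thus $(R-R_u)(R-R_v)=0$ pointwise.

For the second assertion we use induction on the size. If $u+v=0$, take $g=u$. The function $R-R_g$ is nonzero at the first point of each run and gap, and $R-R_{-g}$ is nonzero at the last. So all lengths are at least 2.

Now let $w=u+v\ne0$. The function $(R_w-R_u)(R_w-R_v)$ is nonnegative, and by translation invariance it has the same sum as $(R-R_u)(R-R_v)$. It therefore vanishes. So wherever $R_u$ and $R_v$ agree, $R$ and $R_w$ agree with them.

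Divide the points where $R_u\neq R_v$ into four classes $\Gamma_{xy}$, with $x,y\in\{u,v\}$. On $\Gamma_{xy}$, the function $R$ agrees with $R_x$ and the function $R_w$ agrees with $R_y$. Let $\eta_{xy}$ equal $R_u-R_v$ on $\Gamma_{xy}$ and zero elsewhere.

For $j\notin\{0,u,v,w\}$, the set $C_j$ meets each of the four translates once. If its points in $R_u$ and $R_v$ coincide, then it misses all four classes. Otherwise each of $R$ and $R_w$ contains exactly one of these two points, so the two lie in the same class. In both cases $(T*\eta_{xy})(j)=0$.

By (4), each $\eta=\eta_{xy}$ therefore has the form
$$\eta=\lambda_0R+\lambda_uR_u+\lambda_vR_v+\lambda_wR_w-|\eta|\mathbf 1,\qquad \lambda_0+\lambda_u+\lambda_v+\lambda_w=s|\eta| .$$
Since $n\ge3k-1>2k$, some point lies outside $R_u\cup R_v$. Evaluating there gives $|\eta|=0$. The four functions $\eta_{xy}$ thus lie in a space of dimension at most three. Their supports are disjoint, so one class is empty.

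The support of $R-R_u$ is $\Gamma_{vu}\cup\Gamma_{vv}$, and that of its translate $R_v-R_w$ is $\Gamma_{uu}\cup\Gamma_{vu}$. Hence $|\Gamma_{uu}|=|\Gamma_{vv}|$. If these two classes were empty, we would have $R+R_w=R_u+R_v$. Convolution with $T$ would then give $\delta_0+\delta_w=\delta_u+\delta_v$, which is false. Exchanging $u$ and $v$ if necessary, we may assume $\Gamma_{vu}=\emptyset$.

Now $R$ differs from $R_u$ only on $\Gamma_{vv}$, and from $R_w$ only on $\Gamma_{uv}$. So $(u,w)$ is a split, and its size is less than that of $(u,v)$ by $|\Gamma_{uu}|/2>0$. By induction, $u=mg$ and $w=-m'g$, and all runs and gaps have length at least $m+m'$.

Then $v=-(m+m')g$. The function $R-R_u$ is nonzero on the first $m$ points of each run and gap, and $R-R_v$ is nonzero on the last $m+m'$. These supports are disjoint, so all lengths are at least $2m+m'$, as required. ∎

The split in lemma 6.2 has size $(m+m')\,r(g)$, and $(g,-g)$ is itself a split, of size $2r(g)$. This gives:

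**Corollary 6.3** *A split of smallest size has the form $(g,-g)$. If some split has size $k$, then $R$ is striped.*

Splits also arise from sets that cover all elements but one:

**Lemma 6.4** *Suppose $X\subset G$ has at most $k$ members and covers every element other than $j$. Then $|X|=k$. If $X$ covers $j$, it is a translate of $R$. Otherwise there is a split of size $|R_j\setminus X|$.*

**Proof.** Since $(k-1)s<n-1$, we have $|X|=k$ and $|T*X|=n+1$. If $j$ is covered, then $T*X=\mathbf 1+\delta_v$ for some $v$, so $X=R_v$.

Otherwise $T*X=\mathbf 1-\delta_j+\delta_u+\delta_v$ with $u,v\ne j$, so $X=R_u+R_v-R_j$. Then $(u-j,v-j)$ is a split of the stated size. ∎

## 7 Proof of the classification

We keep the assumptions of section 6. Fix a split $(g,-g)$ of smallest size $2r$, where $r=r(g)$. All runs and gaps have length at least 2. Let

- $L=R\setminus R_g$ and $L'=R\setminus R_{-g}$ be the sets of first and last points of the runs;
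- $N=R_g\setminus R$ and $N'=R_{-g}\setminus R$ be the sets of first and last points of the gaps;
- $R^\circ=R\setminus(L\cup L')$.

These five sets are pairwise disjoint, and we call their union $\Omega$. The first four have $r$ members each, and $L'=N_{-g}$ and $N'=L_{-g}$. By (3),
$$T*(L-N)=\delta_0-\delta_g,\qquad T*(L'-N')=\delta_0-\delta_{-g}. \tag{9}$$

Both $L$ and $L'$ therefore cover $0$, and we may name the members of $K$ so that $a\in L$ and $b\in L'$. The only member of $N$ covering $g$ is then $b+g$. Writing $B(X)$ for the set of elements covered by $X$, we obtain from (9)
$$B(L)\setminus\{0\}=B(N)\setminus\{g\},\qquad B(L')\setminus\{0\}=B(N')\setminus\{-g\}. \tag{10}$$

**Lemma 7.1** *Suppose $X\subset\Omega$ covers every nonzero element. Then $R^\circ\subset X$. The set $X\cap(L\cup N)$ is $L$, is $N$, or has more than $r$ members. The same holds with $L',N'$ in place of $L,N$.*

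**Proof.** For $p\in R^\circ$, the set $B_p$ has an element other than $\pm g$. By (10), no other member of $\Omega$ covers it. So $R^\circ\subset X$.

Suppose $Q=X\cap(L\cup N)$ has at most $r$ members. By (10), the set $Y=R^\circ\cup N'\cup Q$ covers every nonzero element, and $|Y|\le k$. Lemma 6.4 gives $|Q|=r$.

If $Y$ does not cover $0$, that lemma gives a split of size $|R\setminus Y|=r+|L\setminus Q|$.

If $Y$ covers $0$, then $Y=R_v$ for some $v$. Note that $R_{-g}=R^\circ\cup N'\cup L$. If $v=-g$, then $Q=L$. Otherwise the inclusion $R_{-g}\subset R_v\cup R$ again gives a split of size $r+|L\setminus Q|$.

Every split has size at least $2r$. So if $Q\ne L$, then $Q\cap L=\emptyset$, and hence $Q=N$. The last assertion follows on replacing $g$ by $-g$. ∎

**Proposition 7.2** *$R$ is striped.*

**Proof.** Suppose not. Let $\ell\ge2$ be the least length of a run, let $x\in L$ begin a run of that length, and put $y=x+\ell g\in N$. As $R$ is not striped, it contains a longer run or a whole coset of $\langle g\rangle$. In either case it contains $\ell+1$ consecutive points $z,z+g,\dots,z+\ell g$.

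*Case 1: $B_x\cap B_y=\emptyset$.* Then also $B_{x-g}\cap B_{y-g}=\emptyset$. By (10), the set
$$Y=\Omega\setminus\{x,\ y,\ x-g,\ y-g\}$$
covers every nonzero element. It also covers $0$, unless $a=x$ and $b=y-g$. In that event $b-a=(\ell-1)g$ would have two representations as a difference among $z,\dots,z+\ell g$, contrary to (5).

So $Y$ contains a minimal $B$-cover $X$. This set omits a member of each of $L,N,L',N'$. Lemma 7.1 gives
$$|X|\ge(k-2r)+2(r+1)=k+2,$$
contrary to lemma 2.1.

*Case 2: $B_x\cap B_y\ne\emptyset$.* Now $\ell g$ is a difference of members of $T$, so (5) gives $\{z,z+\ell g\}=\{a,b\}$. As $b$ ends a run, we must have $z=a$ and $z+\ell g=b$. This holds for every choice of $z$. Hence $R$ consists of the run $a,\dots,b$, of length $\ell+1$, and of $r-1\ge1$ runs of length $\ell$.

Put
$$E=L_{\ell g}\setminus\{b\}=N\setminus\{b+g\},\qquad F=L+N_g+N_{2g}+\dots+N_{\ell g},$$
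where $F$ is a sum of incidence vectors. Since $L+L_g+\dots+L_{\ell g}=R+E$, equation (9) gives
$$T*F=\mathbf 1+\delta_0+T*E+\delta_{(\ell+1)g}-\delta_g. \tag{11}$$
The set $E$ does not cover $g$. So the support of $F$ covers every element except $g$, and does not cover $g$.

This support is disjoint from $R_g$. Indeed, for $1\le i<\ell$ the pair $(g,-ig)$ is a split, so lemma 6.2 gives $R_g\cap R_{-ig}\subset R$. Thus $N_{ig}$ is disjoint from $R$ for $0\le i<\ell$, and $N_g,\dots,N_{\ell g}$ are disjoint from $R_g$. So is $L$, by definition.

Let $X$ be a minimal subset of the support of $F$ covering every element except $g$. If $|X|\le k$, lemma 6.4 gives a split of size $k$, and $R$ is striped by corollary 6.3. Hence $|X|\ge k+1$.

The set $X\cup\{a+g\}$ is a $B$-cover with at least $k+2$ members, so it is not minimal. The member $a+g$ is needed to cover $g$. Therefore some $p\in X$ has all its private elements, with respect to $X$, in $B_{a+g}$.

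We claim that $T*F=1$ on the set $B(L_g)\setminus\{g\}=B(N_g)\setminus\{2g\}$. By (11), this follows from three observations.

- The element $0$ is not in $B(L_g)$, because $L_g\subset R\setminus\{a,b\}$.
- The element $(\ell+1)g$ is not in $B(L_g)$, because the only member of $R$ covering $\ell g$ is $a+\ell g=b\notin L$.
- The sets $L_g$ and $E$ are disjoint subsets of $R_g$, so they cover no common element other than $g$.

Now $p$ has a private element, and it lies in $B_{a+g}\setminus\{g\}\subset B(L_g)\setminus\{g\}$. By the claim, $p\in N_g$, and every element of $B_p\setminus\{2g\}$ is private to $p$. Translating by $-g$, we get
$$p-g\in N,\qquad B_{p-g}\subset B_a\cup\{g\}.$$

Let $Q=(N\setminus\{p-g\})\cup\{a\}$. By (10), the set $R^\circ\cup L'\cup Q$ covers every nonzero element. But $Q$ has $r$ members and, since $r\ge2$, it is neither $L$ nor $N$. This contradicts lemma 7.1. ∎

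**Proof of theorem 1.3.** The clutters in (i) are mni by theorem 1.1, and the Fano plane is a classical mni clutter (see [4]).

Conversely, let $\mathscr C(G,S)$ be mni. Theorem 1.5 gives $d\le2$, and if $d=2$ then proposition 4.1 gives (ii).

Suppose $d=1$. If $k=2$, then $R$ is trivially striped. If $k,s\ge3$, it is striped by proposition 7.2. In the remaining case $s=2$. So proposition 5.3 always applies, and $S=-R$ is a progression whose difference generates $G$. The clutter is then isomorphic to $\mathscr C_n^k$, and theorem 1.1 gives (i). ∎

**Proof of corollary 1.4.** Regard the group $G$ as a group of permutations of the elements. The clutter is uniform, so its matrix is square and invertible by theorem 1.2. This matrix intertwines the permutation representations on elements and on edges, which therefore have the same number of orbits. So $G$ is transitive on the elements and, being abelian, acts regularly on them. The clutter is thus of the form $\mathscr C(G,S)$, and theorem 1.3 applies. ∎
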